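# Symmetric tests based on overlapping spacings of several orders: a sharp precision threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tests of uniformity that use the overlapping spacings of $k\ge2$ fixed orders and are symmetric in the spacings of each order. The observations are recorded on a grid of mesh $n^{-\kappa+o(1)}$, with $\kappa>2$. Against smooth local alternatives, the best detection rate of these tests jumps at $\kappa=2+1/(k-1)$. Below this value, none of them detects alternatives at distance $o(n^{-1/4})$, so the rate of Gini's test cannot be improved. Above it, one of them is asymptotically equivalent to the Kolmogorov–Smirnov test and attains the rate $n^{-1/2}$. For any two fixed orders, the critical mesh is $n^{-3}$.

## 1. Introduction

A simple goodness of fit problem for a continuous distribution can be transformed into a problem of testing uniformity. Accordingly, let $X_1,\dots,X_{n-1}$ be independent with distribution function $F$ on $[0,1]$, and consider $H_0:F(u)=u$. Write $0=X_{0:n}\le X_{1:n}\le\dots\le X_{n:n}=1$ for the order statistics together with the endpoints. The overlapping $m$-spacings are $D^{(m)}_{j,n}=X_{j+m-1:n}-X_{j-1:n}$, and a symmetric kernel $h$ gives the U-statistic

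$$W_{m,n}(h)=\binom{n-m+1}{2}^{-1}\sum_{i<j}h\big(nD^{(m)}_{i,n},nD^{(m)}_{j,n}\big).$$

We compare tests under the local alternatives

$$F_n(u)=u+\varepsilon_nL_n(u),\qquad L_n(0)=L_n(1)=0,\qquad \sup_n\|L_n''\|_\infty<\infty,\qquad \varepsilon_n\to0.\tag{1}$$

For fixed $m$, symmetric sums of functions of spacings have nontrivial power at $\varepsilon_n=n^{-1/4}$, and the Greenwood statistic is the best of them (Sethuraman and Rao, 1970; Kuo and Rao, 1981). Tung and Jammalamadaka (2012) extended this theory to U-statistics of simple spacings. Singh and Misra (2021) treated $W_{m,n}(h)$. They obtained the same rate and found Gini's kernel $(u-v)^2$ to be optimal. The faster rate $(nm)^{-1/4}$ is available if $m$ grows with $n$; see Mirakhmedov (2025).

These results concern statistics of a prescribed form. For simple spacings, Čibisov (1961) and Lockhart (2016) showed that no symmetric test at all has power at distance $n^{-1/2}$. Lockhart points out that the argument does not extend to overlapping spacings, which are not exchangeable.

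How much can be gained by using the statistics $W_{m,n}(h)$ for a few fixed orders and combining them in an arbitrary way? The answer depends on the precision of the data. Let $Q=Q_n$ be an integer, and suppose that we record

$$x_i=\lfloor QX_{i:n}\rfloor,\qquad i=0,\dots,n.$$

We work under two assumptions.

**A1.** $\mathcal M$ is a fixed set of $k\ge2$ positive integers. Its largest element is $M$ and its greatest common divisor is $m_0$.

**A2.** $\log Q/\log n\to\kappa\in(2,\infty)$.

Under A2, ties have probability tending to zero. Let $\mathcal L_m(x)$ be the multiset $\{x_{i+m}-x_i:0\le i\le n-m\}$, and put $\mathcal L(x)=(\mathcal L_m(x))_{m\in\mathcal M}$. We call a test *symmetric* if it depends only on $\mathcal L(x)$.

These are exactly the tests based on the statistics $W_{m,n}(h)$, $m\in\mathcal M$, computed from the recorded data. Indeed, for $h(u,v)=e^{-u}+e^{-v}$, the statistic $W_{m,n}(h)$ is a rational polynomial in the transcendental number $e^{-n/Q}$, so it determines $\mathcal L_m(x)$.

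We prove that the best detection rate of symmetric tests is $n^{-1/4}$ when $\kappa<\kappa_k$ and $n^{-1/2}$ when $\kappa>\kappa_k$, where

$$\kappa_k=2+\frac1{k-1}.$$

The faster rate comes from recovering the sample from its unordered spacings. The closest earlier work on this part concerns unlabelled distances. Gortler, Theran and Thurston (2019) treat generic real configurations. Connelly, Gortler and Theran (2024) efficiently recover random integer points on a line from the edge lengths of a 3-connected graph, with a number of bits per point that is quadratic in the number of edges. For the graphs that arise from spacings we need only about $\kappa\log_2n$ bits, and we find the critical constant. We do not claim an efficient algorithm.

Section 2 proves recovery above the threshold. Section 3 gives an information bound below the threshold, and Section 4 uses it to bound the power of all symmetric tests. Section 5 states the resulting detection rates.

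## 2. Recovery of the sample above the threshold

In this section $\kappa>\kappa_k$, and $\beta$ is a fixed rational number with $k/(k-1)<\beta<\kappa-1$.

Let $\Gamma$ be the graph on $\{0,\dots,n\}$ with edges $e=(i,i+m)$, $m\in\mathcal M$. Such an edge has *order* $m$ and *length* $x_{i+m}-x_i$. A *form* is a formal sum $\sum c_i[i]$ whose coefficients are rational and add to zero. Its *value* is $\sum c_ix_i$, and a *relation* is a form with value zero. The form of an edge is $\partial e=[i+m]-[i]$.

Call $x$ *$t$-generic* if the following holds. Whenever $\rho\le t$ linearly independent relations have integer coefficients in $[-t,t]$ and are supported within distance $t$ of a set $\{0,n,i_1,\dots,i_p\}$, we have $p\ge\beta\rho$. In particular, a 1-generic $x$ has no ties.

**Lemma 1.** *If the densities of the observations are uniformly bounded, then for each fixed $t$ the vector $x$ is $t$-generic with probability tending to one.*

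*Proof.* Fix $\rho\le t$ and $p<\beta\rho$. There are $O(n^p)$ systems of $\rho$ independent forms to consider.

If a nonzero combination of the forms is supported on $\{0,n\}$, its value is a nonzero multiple of $Q$, so the forms cannot all vanish. Otherwise, their vanishing expresses $\rho$ of $x_1,\dots,x_{n-1}$ as fixed functions of the others. Choose which observations occupy these $\rho$ ranks, and condition on the remaining observations. This bounds the probability by $(Cn/Q)^\rho$. Finally, $n^p(Cn/Q)^\rho\to0$ because $\beta<\kappa-1$. ∎

Now let $x'$ be a strictly increasing vector with $\mathcal L(x')=\mathcal L(x)$, and let $\Gamma'$ be a copy of $\Gamma$ carrying $x'$. A *matching* is a bijection $\psi$ from the edges of $\Gamma'$ to those of $\Gamma$ that preserves orders and lengths. Around any cycle of $\Gamma'$, the signed sum of the forms $\partial\psi e$ is a relation.

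A *parallelogram* is a cycle $i,\ i+a,\ i+a+b,\ i+b$ with distinct $a,b\in\mathcal M$. A parallelogram of $\Gamma'$ is *true* if its relation is the zero form. An *isometry* is a map $i\mapsto c\pm i$.

**Lemma 2.** *On a true parallelogram, $\psi$ acts as an isometry. If $n$ is large and all parallelograms are true, then $\psi$ acts as a single isometry on each residue class modulo $m_0$.*

*Proof.* Identify $[i]$ with $z^i$. For a true parallelogram, the left endpoints of the four image edges satisfy

$$(z^a-1)(z^{i_1}-z^{i_0})=(z^b-1)(z^{j_1}-z^{j_0}),\qquad i_0\ne i_1,\quad j_0\neq j_1.$$

Comparing terms shows that $(i_0,i_1,j_0,j_1)$ is $(c,c+b,c,c+a)$ or $(c+b,c,c+a,c)$ for some $c$. The first is a translation and the second a reflection.

Two true parallelograms with the same orders $a,b$ and a common edge have the same isometry. Otherwise their isometries would differ by the reflection of that edge, and the two parallelograms would have the same image. Hence one isometry serves for all edges of orders $a$ and $b$ in a class modulo $\gcd(a,b)$.

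Fix $a$, and let $\iota_i$ be the isometry acting on the edges of order $a$ in the class of $i$ modulo $a$. We have shown that $\iota_i=\iota_{i+b}$ for every $b\in\mathcal M$. So $\iota_i$ depends only on $i$ modulo $m_0$. ∎

The next lemma is deterministic. Its proof uses a predimension function of the kind introduced by Shelah and Spencer (1988) and Hrushovski (1993).

**Lemma 3.** *There is $t=t(\mathcal M,\beta)$ with the following property. If $n\ge t$, $x$ is $t$-generic, and $x'$ is strictly increasing with $\mathcal L(x')=\mathcal L(x)$, then some matching makes all parallelograms true.*

*Proof.* Suppose there is a counterexample for every $t$. In each, choose $\psi$ to maximize the number of true parallelograms. Take an ultraproduct along a nonprincipal ultrafilter, keeping the same notation. By Łoś's theorem, some parallelogram is not true, and no exchange of two images with the same order and length gains more true parallelograms than it loses.

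Call the connected components of $\Gamma$ and $\Gamma'$ *lines*. After dividing the orders by $m_0$, each line is a copy of $\mathbb Z$, with two ends, or a half-line, with one end. Here an end always means an end at infinity. The two graphs have the same finite number of half-lines. Long intervals and rays in a line are connected.

For a finite set $S$ of lines of $\Gamma$, let $\mathcal R(S)$ be the space of relations that are finite rational combinations of edge forms from $S$. Genericity gives

$$\delta(S):=\#\{\text{two-ended lines in }S\}-\beta\dim\mathcal R(S)\ \ge\ 0.\tag{2}$$

Since $\beta$ is rational, $\delta$ cannot decrease strictly infinitely often.

*Step 1: passing one vertex.* Give a line $J$ of $\Gamma'$ a direction, and let $v$ be a vertex with back edges $e_m=(v-m,v)$, $m\in\mathcal M$. Suppose the vertices $v-m$ are joined to one another by paths matched into $S$. Add to $S$ the lines containing the edges $\psi e_m$, obtaining $S'$, and suppose that $j\ge1$ lines are new. We claim:

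(i) $\delta(S')<\delta(S)$.

(ii) If $\delta(S')\ge\delta(S)-1$, then $j\ne k-1$, and every new line has two ends and contains exactly one $\psi e_m$. Moreover, the endpoints of that edge are the only vertices of the line that can occur in $\mathcal R(S')$.

Let $u_m$ equal $\partial\psi e_m$ if this edge lies in a new line, and $0$ otherwise. Let $a$ be the affine dimension of $\{u_m\}$. The projection of $\mathcal R(S')$ on the new lines has kernel $\mathcal R(S)$, and its image contains every $u_m-u_{m'}$. Hence

$$\delta(S)-\delta(S')\ge\beta a-j.$$

If each new line contains one of the edges, then either $j=k$ and $a=k-1$, or $j<k$ and $a=j$. In both cases $\beta a-j>0$. If $j=k-1$, then $\beta a-j=(k-1)(\beta-1)>1$.

If some new line contains two of the edges, choose those two and one from each other new line. These $j+1$ forms are linearly independent. If $k=j+1$, then $a=j=k-1$. If $k>j+1$, any further $u_m$ lies outside their affine hull. This is clear if $u_m=0$. Otherwise it holds because three distinct edge forms are never collinear: they are $0$–$1$ vectors in the basis $[i+1]-[i]$. Thus $a\ge j+1$. In either case $\beta a-j>1$.

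A new half-line increases the drop in $\delta$ by $1$, and a projection of dimension greater than $a$ increases it by at least $\beta$. This proves (i) and (ii).

Start from a long finite interval of $J$ and add the other vertices one at a time. By (i), the set $S(J)$ of lines that receive edges of $J$ is finite.

*Step 2: copying.* Call a vertex $w$ of $\Gamma$ *free for $J$* if it does not occur in $\mathcal R(S(J))$. If $J$ is a half-line, we also require that $w$ meet no image of an edge in a fixed long initial segment of $J$. All but finitely many vertices are free for $J$.

Let $w$ be free and incident with an edge of $\psi(J)$. The coefficient of $[w]$ in $\partial\psi e$ sums to zero around every cycle of $J$. It is therefore the increment along $e$ of a nonconstant integer function $\varphi$ on $J$. If $J$ is a half-line, $\varphi$ is constant on the initial segment, and we extend it to $\mathbb Z$ by that constant.

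For each order, the nonzero increments of $\varphi$ consist of at most one $+1$ and at most one $-1$. So $\varphi$ is constant near each end, and $M(\varphi(\infty)-\varphi(-\infty))\in\{0,\pm1\}$. As $M\ge2$, the two limits agree, and we take them to be zero. Then, for every order $m$, the function $\varphi$ is plus or minus the indicator of an arithmetic progression of step $m$. Since $k\ge2$, this progression is a single point.

Thus $\psi$ maps the edges at one vertex of $J$ isometrically onto the edges at $w$. Adjacent free vertices correspond to different endpoints of the same edge of $J$, so their isometries agree.

Consequently, if $\psi(J)$ contains an edge meeting a connected set $K$ of free vertices, then $J$ *copies* $K$. By this we mean that there is an isometry $\iota$ such that $\iota e\in J$ and $\psi\iota e=e$ for every edge $e$ meeting $K$.

Apply this to the rays of free vertices in the finitely many lines of $S(J)$. It follows that each end of $J$ copies an end of a line of $\Gamma$. No end of $\Gamma$ is copied twice, since $\psi$ is injective.

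*Step 3: every end of $\Gamma$ is copied.* Fix a line $A$, and let $S^*$ minimize $\delta$ among finite sets containing $A$. Suppose that $J$ has an edge matched into $S^*$, and that an end of $J$ copies an end of a line $A'\notin S^*$.

Move along $J$ from that end, starting with $S=\{A'\}$ and applying Step 1. Stop just before the first vertex $v$ having a back edge $e_m$ matched into $S^*$. At this point $S\cap S^*=\emptyset$ and $\delta(S)\le1$, so $\delta(S\cup S^*)\le\delta(S^*)+1$.

Now pass $v$ with the set $S\cup S^*$. By minimality, either no line is new or (ii) applies. In both cases a second back edge $e_{m'}$ is matched into $S\cup S^*$.

Close $e_m$ and $e_{m'}$ into a cycle by a path matched into $S$. The part of its relation that lies in $S^*$ is, up to sign, $\partial\psi e_m$ or $\partial\psi e_m-\partial\psi e_{m'}$. This part has nonzero value because $x'$ is strictly increasing. So the relation is not in $\mathcal R(S)\oplus\mathcal R(S^*)$, and

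$$\delta(S\cup S^*)\le\delta(S^*)+1-\beta<\delta(S^*).$$

This contradicts minimality.

Hence every $J$ with an edge matched into $S^*$ copies one of the finitely many ends in $S^*$. Only finitely many $J$ therefore use edges of $A$. By Step 2, each end of $A$ is copied.

*Step 4: no line can be added.* Fix a line $A$ and start with $S=\{A\}$. Suppose some $J$ copies an end of a line in $S$ and has $S(J)\not\subset S$. Move along $J$ from that end, and apply Step 1 at the first vertex that brings in a new line. Repeat as long as possible. By (i), this stops at a finite set $\bar S$. We claim that $\bar S=\{A\}$.

If $A$ is a half-line, then $\delta(\{A\})=0$ and no step is possible. The line copying its end then uses only edges of $A$, so it has only one end. This accounts for all half-lines of $\Gamma'$. Hence ends of two-ended lines are copied only by two-ended lines.

Suppose that $\bar S\ne\{A\}$. Since $\delta$ stays in $[0,1]$, (ii) applies to the last step. Let $A_1$ be a line added in that step, and let $y=(u,v)$, $u<v$, be the only image of a back edge of that step in $A_1$.

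Let $J_-$ and $J_+$ copy the left and right ends of $A_1$. They have two ends and satisfy $S(J_\pm)\subset\bar S$. By (ii), all vertices of $K=A_1\setminus\{u,v\}$ are free for both.

First suppose that some residue class modulo $M$ avoids $u$ and $v$. This class joins the two far rays of $A_1$, and every vertex of $K$ reaches one of these rays by steps of size $M$. So $K$ is connected, and $J_-$ copies it by an isometry $\iota$. Completing a parallelogram shows that $\iota y$ has the same length as $y$.

If $\psi\iota y=y$, the last step took place on $J_-$, and all its back edges were matched into $A_1$. This contradicts (ii). So $\psi\iota y\ne y$, and $\psi^{-1}y\notin J_-$.

No parallelogram through $\iota y$ is true, since its other three sides would force $\psi\iota y=y$. No parallelogram through $\psi^{-1}y$ is true either, since by Lemma 2 its other three sides would lie in $J_-$. Exchanging the images of $\iota y$ and $\psi^{-1}y$ therefore loses no true parallelogram, and it makes those through $\iota y$ true. This contradicts the choice of $\psi$.

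In the remaining case the orders are $\{1,2\}$ and $v=u+1$. Now $\beta>2$, so by (2) distinct edges have distinct lengths. The lines $J_-$ and $J_+$ copy $\{i<u\}$ and $\{i>v\}$, by isometries $\iota_-$ and $\iota_+$. Completing triangles shows that both $\iota_\pm y$ have the length of $y$, so both equal $\psi^{-1}y$. All four edges of order 2 meeting $\psi^{-1}y$ are then matched into $A_1$. One of them is the other back edge of the last step, which again contradicts (ii). The claim follows.

Every line $J$ of $\Gamma'$ copies an end of some $A$, so $S(J)=\{A\}$. By (2), $\mathcal R(\{A\})=0$. Thus all parallelograms are true, a contradiction. ∎

Let $\hat x$ be the lexicographically first strictly increasing integer vector with $\hat x_0=0$, $\hat x_n=Q$ and $\mathcal L(\hat x)=\mathcal L(x)$. If there is none, put $\hat x_i=iQ/n$. This estimate depends only on $\mathcal L(x)$. Write $x_i^{\rm ref}=Q-x_{n-i}$ for the reflected sample, and

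$$K_n(x)=\sqrt n\,\max_i|x_i/Q-i/n|.$$

The three lemmas give the first main result.

**Theorem 1.** *Assume A1 and A2 with $\kappa>\kappa_k$, and let the densities of the observations be bounded above and away from zero, uniformly in $n$. Then, for a constant $C$, with probability tending to one,*

$$\min\big(\|\hat x-x\|_\infty,\ \|\hat x-x^{\rm ref}\|_\infty\big)\le CQ\,\frac{\log n}{n}.$$

*If $m_0=1$, then $\hat x\in\{x,x^{\rm ref}\}$ with probability tending to one. For every $m_0$, the symmetric statistic $K_n(\hat x)$ differs by $o_p(1)$ from the Kolmogorov–Smirnov statistic of the unrounded sample.*

*Proof.* With probability tending to one, some matching acts as an isometry on the multiples of $m_0$. For such indices $i$, either

$$\hat x_i=x_{c+i}-x_c\quad(0\le c<m_0)\qquad\text{or}\qquad \hat x_i=x_c-x_{c-i}\quad(n-m_0<c\le n),$$

with the same choice and the same $c$ throughout. For $m_0=1$ this is exact recovery. In general, the largest simple spacing of $x$ is $O(Q\log n/n)$ with probability tending to one, and monotonicity of $\hat x$ controls the other indices.

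Finally, $K_n(x)=K_n(x^{\rm ref})$, and $K_n(x)$ differs from the Kolmogorov–Smirnov statistic by $O(n^{-1/2})$. ∎

## 3. An information bound for pooled spacings

In this section and the next, $2<\kappa<\kappa_k$ and $q=Q/n$. Geometric variables take values in $\{1,2,\dots\}$. We show here that when the spacings of many short blocks are pooled, little information remains about the ends of a typical block.

The condition on $\kappa$ says that $(\kappa-1)(1-1/k)<1$. We can therefore fix an integer $\ell_0\ge M$ and $\gamma\in(0,1/4)$ such that, with $k'=k(1+M^2/\ell_0)$,

$$q^{1-1/k'}\le n^{1-3\gamma}\quad\text{for large }n.\tag{3}$$

A *block* consists of $\ell=\ell_0+2M$ consecutive simple spacings. The first $M$ form its *head*, the last $M$ its *tail*, and the others its *middle*. Let $\mathcal E$ be the set of edges in $\{0,\dots,\ell\}$, with orders in $\mathcal M$, that cover at least one middle spacing.

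**Lemma 4.** *Let $\emptyset\ne\mathcal E'\subset\mathcal E$. Let $\rho$ be the rank of the lengths of its edges as linear functions of all $\ell$ spacings, and $\rho_0$ their rank as functions of the middle spacings. Then*

$$|\mathcal E'|-\rho\le(1-1/k')(|\mathcal E'|-1),\qquad |\mathcal E'|-\rho_0\le(1-1/k')|\mathcal E'|.$$

*Proof.* A component of $\mathcal E'$ with $s$ vertices has rank $s-1$. Counting edges at their right endpoints shows that it has at most $1+k(s-2)$ edges. Summing over components gives $|\mathcal E'|-1\le k(\rho-1)$, which implies the first inequality.

For the second, contract $\{0,\dots,M\}$ to one vertex and $\{\ell-M,\dots,\ell\}$ to another. A component with $s$ vertices contributes $s-1$ to $\rho_0$. If it misses one of the contracted vertices, it has at most $k(s-1)$ edges, as we see by counting at right or at left endpoints. If it contains both, it has at most $k(s-1)+kM$ edges, and $s-1\ge\ell_0/M$. Hence $|\mathcal E'|\le k'\rho_0$. ∎

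Consider $R\le n$ independent blocks. Within each block, the spacings are independent geometric variables with a common mean. These means are $q(1+O(n^{-1/4}))$, uniformly over the blocks.

Let $Y_j=(Y_{j,e})_{e\in\mathcal E}$ be the edge lengths of block $j$, and let $\omega_j$ be the pair formed by its head and tail. Let $\mathcal H$ consist of the $k$ multisets obtained by pooling the $Y_{j,e}$ of each order. Put $\alpha=\gamma/(2|\mathcal E|)$, and write $\mathrm I$ for mutual information. The sequential comparison in the next proof is modelled on Radhakrishnan's (1997) proof of Brègman's theorem.

**Lemma 5.** $\mathrm I(\omega_1,\dots,\omega_R;\mathcal H)=o(n^{1-\alpha})$.

*Proof.* Let $p_m^0$ be the law of a sum of $m$ independent geometric variables of mean $q$. With $\theta=n^{-\gamma/|\mathcal E|}$, define the probability function

$$p_m(y)=(1-\theta)p^0_m(y)+\frac{\theta q}{(q+y-1)(q+y)},\qquad y\ge1.$$

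Let $p$ be the product of these laws over $e\in\mathcal E$. Then

$$1/p(y)\le n^\gamma q^{|\mathcal E|}\prod_e(1+y_e/q)^2.\tag{4}$$

Put $\lambda_j(y)=P(Y_j=y\mid\omega_j)/p(y)$.

Shuffle the entries of each order uniformly, obtaining an array $\tilde Y$. Let $\Lambda$ be the density of $\tilde Y$, given all the $\omega_j$, with respect to $p^{\otimes R}$. The information in the lemma is at most $\mathbb E\log\Lambda$.

Given $\tilde Y$ and the $\omega_j$, the assignment of entries to their original places has density $\prod_j\lambda_j/\Lambda$ relative to the uniform assignment. Compare it with the following sequential rule. For $j=1,\dots,R$, fill block $j$ from the unused entries with probability proportional to $\lambda_j$, stopping if this is impossible. The rule has subprobability density $\prod_j\lambda_j/Z_j$, where $Z_j$ is the average of $\lambda_j$ over the available fillings. Relative entropy is nonnegative, so

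$$\mathbb E\log\Lambda\le\sum_j\mathbb E\log Z_j\le\sum_j\log\mathbb EZ_j.\tag{5}$$

Here $Z_j$ is evaluated at the true assignment. Thus $\mathbb EZ_j=\mathbb E\lambda_j(Y^*)$, where $Y^*$ is a uniformly random filling from the entries of blocks $j,\dots,R$, drawn without replacement and respecting orders. Conditioning on $\omega_j$ and on the places drawn gives

$$\mathbb EZ_j=\mathbb E\sum_yP(Y_j=y\mid\omega_j)\,\frac{P(Y^*=y\mid\omega_j,\text{places})}{p(y)}.\tag{6}$$

Let $D$ equal $|\mathcal E|$ minus the number of blocks other than $j$ that supply an entry. With $R_j=R-j+1$, counting fillings gives $P(D=d)\le CR_j^{-d}$.

If $D=0$, the entries come from distinct blocks other than $j$. The ratio in (6) is then at most

$$(1-\theta)^{-|\mathcal E|}\exp\Big\{Cn^{-1/4}\sum_e(1+y_e/q)\Big\}.$$

These fillings contribute at most $1+C\theta$.

Now let $D=d\ge1$. Any $\rho$ linearly independent functions of our geometric variables take prescribed values with probability at most $(2/q)^\rho$. Apply the second inequality of Lemma 4 to block $j$ and the first to each other block used. This gives

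$$P(Y^*=y\mid\omega_j,\text{places})\le Cq^{-|\mathcal E|+(1-1/k')d}.$$

By (4), and since $Y_j/q$ has bounded moments, these fillings contribute at most $Cn^\gamma(q^{1-1/k'}/R_j)^d$. By (3), this is $O(n^{-\gamma})$ when $R_j\ge n^{1-\gamma}$. For every $j$ it is bounded by a power of $n$.

The right side of (5) is therefore $O(n\theta+n^{1-\gamma}\log n)=o(n^{1-\alpha})$. ∎

## 4. Asymptotic power under a sequence of local alternatives

We now consider (1) with $\varepsilon_n=o(n^{-1/4})$. We will cut almost all of the sequence of spacings into closed loops of bounded length, and show that this hardly changes the law of $\mathcal L$. The loops can be permuted freely, so Čibisov's averaging argument applies to them.

Let $B$ be a constant, to be chosen later, and let $r\sim\sqrt n$ be odd. A *row* consists of $B$ consecutive blocks, and a *batch* consists of $r$ consecutive rows. The $n$ simple spacings form $N=\lfloor n/(rB\ell)\rfloor$ batches, followed by a remainder of length $O(\sqrt n)$. *Column* $b$ consists of the $b$th block of every row. Constants $C$ may depend on $B$, but $\alpha$ does not. We write $\|\cdot\|$ for total variation.

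Put $f_n=F_n'$ and $\xi_i=F_n^{-1}(i/n)$. If a batch, or the remainder, occupies the indices $i_0<i\le i_1$, set

$$\mu_i=Q(\xi_{i_1}-\xi_{i_0})/(i_1-i_0).$$

Then $\sum\mu_i=Q$ and $\mu_i=q(1+O(\varepsilon_n))$. In the *geometric model* $P_\mu$, the simple spacings are independent geometric variables with means $\mu_i$. Their total is denoted by $T$. The null hypothesis corresponds to $\mu_i=q$.

Log-concave laws on the integers that obey a central limit theorem, with variance tending to infinity, obey the uniform local limit theorem (Bender, 1973). Hence, if $T'$ is the sum of any specified set of at least $n/3$ of the spacings,

$$P_\mu(T=Q)\asymp\frac1{q\sqrt n},\qquad \max_sP_\mu(T'=s)\le\frac C{q\sqrt n}.\tag{7}$$

If $g_t$ is the geometric law with mean $q(1+t)$, summing a geometric series gives, for small $t$ and $t'$,

$$\sum_z\frac{g_t(z)g_{t'}(z)}{g_0(z)}=\Big(1-\frac q{q-1}\,tt'\Big)^{-1}.\tag{8}$$

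**Lemma 6.** *The law of $(x_i-x_{i-1})_{i\le n}$ under $F_n$ is within $o(1)$ of $P_\mu(\,\cdot\mid T=Q)$ in total variation.*

*Proof.* Ties have probability $O(n^2/Q)=o(1)$. Consider independent trials at the sites $s=1,\dots,Q$. Give site $s<Q$ the odds $n\int_{s/Q}^{(s+1)/Q}f_n$, and give site $Q$ the same odds as site $Q-1$. In the absence of ties, $x_1,\dots,x_n$ have the law of the success sites given that the $n$th success is at $Q$.

The geometric model is also a sequence of trials, with success probability $1/\mu_i$ while the $i$th success is awaited. Follow either process until the $n$th success or site $Q$. Stop earlier if $|s/Q-\xi_i|>n^{-0.4}$ at a site $s$ where the $i$th success is awaited. By Bernstein's inequality, an early stop has probability $O(e^{-cn^{0.2}})$ under both laws.

Before stopping, both success probabilities are of order $1/q$. Their ratio is

$$1+O(\varepsilon_nn^{-0.4}+1/q)=1+O(n^{-0.65}).$$

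The stopped log likelihood ratio thus has increments $O(n^{-0.65})$. Under either law, the absolute conditional means and the conditional variances of these increments add to $O(n^{-0.3})$. By Freedman's (1975) martingale form of Bernstein's inequality, the log likelihood ratio exceeds $n^{-0.1}$ in absolute value with probability $O(e^{-cn^{0.1}})$.

By (7), the restrictions of the two laws to the conditioning event differ by $o(P_\mu(T=Q))$. ∎

We need the following facts about the symmetric group $S_r$ and the alternating group $A_r$. Part (a) is due to Müller and Schlage-Puchta (2007) and was sharpened by Larsen and Shalev (2008). Part (b) is from Liebeck and Shalev (2004).

**Lemma 7.** *(a) There is $\eta=\eta(\alpha)\in(0,1/3]$ such that, for large $r$, $|\chi(\tau)|\le\chi(1)^{1-\eta}$ for every irreducible character $\chi$ of $S_r$ and every $\tau$ with at most $r^{1-\alpha}$ fixed points.*

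*(b) For fixed $s>0$, the sum of $\chi(1)^{-s}$ over the nontrivial irreducible characters of $A_r$ is $O(r^{-s})$. Characters of $S_r$ indexed by self-conjugate partitions have degree at least $c^r$ for some $c>1$. Hence an irreducible character of $A_r$ of degree $e^{o(r)}$ is the restriction of an irreducible character of $S_r$.*

Let $\mathcal G=A_r^N$, let $U$ denote uniform measure, and put $\Delta=r^{1-\alpha}$. A law on $\mathcal G$ is *spread outside* $I\subset\{1,\dots,N\}$ if, for every $S$ disjoint from $I$, its marginal on $A_r^S$ has density at most $e^{\Delta|S|}$ with respect to $U$. Write $\nu\zeta$ for the right translate of a law $\nu$ by $\zeta\in\mathcal G$.

Part (a) of the next lemma is a version of the density-restoring partition of Göös, Pitassi and Watson (2017). Part (b) uses the Fourier method of Diaconis and Shahshahani (1981).

**Lemma 8.** *(a) Every law $\nu$ on $\mathcal G$ is a mixture of laws, each spread outside some set $I$, in which the mean of $|I|$ is at most $(\mathrm{KL}(\nu\|U)+1)/\Delta$.*

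*(b) Fix $B>8/\eta$. Let $\nu_b$ be spread outside $I_b$ for $b=1,\dots,B$, and suppose that each coordinate lies in at most $B/2$ of the sets $I_b$. If $\zeta_1,\dots,\zeta_B$ are independent and uniform on $\mathcal G$, then for large $r$,*

$$\mathbb E\,\|\nu_1\zeta_1*\dots*\nu_B\zeta_B-U\|^2\le\big(1+Cr^{2-\eta B/4}\big)^N-1.$$

*Proof.* (a) Let $\mathcal Y$ initially be the support of $\nu$. Choose a maximal set $I$ for which some value $a$ satisfies

$$\nu(\pi_I=a\mid\mathcal Y)\ge e^{\Delta|I|}U(\pi_I=a).$$

The empty set satisfies this inequality, so a choice exists. Put $\mathcal X=\mathcal Y\cap\{\pi_I=a\}$. By maximality, $\nu(\cdot\mid\mathcal X)$ is spread outside $I$. Remove $\mathcal X$ from $\mathcal Y$ and repeat.

At each stage $\nu(\mathcal X)/U(\mathcal X)\ge\nu(\mathcal Y)e^{\Delta|I|}$. Summing over the stages gives

$$\mathrm{KL}(\nu\|U)\ge\Delta\sum\nu(\mathcal X)|I|+\sum\nu(\mathcal X)\log\nu(\mathcal Y).$$

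The last sum is at least $\int_0^1\log u\,du=-1$.

(b) Let $\chi$ be a nontrivial irreducible character of $A_r$, of degree $d$. We first show that

$$U(|\chi|>d^{1-\eta})\le e^{-\Delta}d^{-\eta}.\tag{9}$$

For $d>e^\Delta$, this follows from $\mathbb E_U|\chi|^2=1$ and Chebyshev's inequality. For $d\le e^\Delta$, Lemma 7 shows that the event requires more than $\Delta$ fixed points. Its probability is then at most $2/\lceil\Delta\rceil!\le e^{-2\Delta}$.

Let $\rho=\bigotimes_g\rho_g$ be an irreducible representation of $\mathcal G$, where $\rho_g$ has character $\chi_g$ and degree $d_g$. If $\pi,\pi'$ are independent with law $\nu_b$, then

$$\frac{\|\hat\nu_b(\rho)\|_{HS}^2}{d_\rho}=\mathbb E\prod_g\frac{\chi_g(\pi_g^{-1}\pi'_g)}{d_g}\le\prod_{g\notin I_b,\ d_g>1}2d_g^{-\eta}\le\prod_{g\notin I_b}d_g^{-\eta/2}.$$

For the first inequality, bound each nontrivial factor outside $I_b$ by $d_g^{-\eta}$ plus the indicator of the event in (9), and bound the other factors by one. Then expand the product, condition on $\pi$, and use the spread property for $\pi'$. The second inequality holds because the nontrivial degrees tend to infinity with $r$.

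By Plancherel's formula and Schur orthogonality, the expected chi-square divergence of the convolution from $U$ is

$$\sum_{\rho\ne1}d_\rho^2\prod_b\frac{\|\hat\nu_b(\rho)\|^2_{HS}}{d_\rho}\le\Big(1+\sum_{\chi\ne1}\chi(1)^{2-\eta B/4}\Big)^N-1.$$

Lemma 7(b) completes the proof. ∎

We now define the loops. Keep the first row of every batch, and concatenate these rows and the remainder in their original order. Close every other row into a circle. Let $\mathcal L^\circ$ consist of the multisets of overlapping $m$-spacings, $m\in\mathcal M$, of this one path and all these circles.

**Lemma 9.** *If $B$ is a sufficiently large constant, the laws of $(\mathcal L,T)$ and $(\mathcal L^\circ,T)$ under $P_\mu$ are within $O(n^{-\kappa})$ in total variation.*

*Proof.* Let $\mathcal G$ act by permuting the rows within each batch.

*One column.* For $\pi\in\mathcal G$, let $P^\pi$ be the law of

$$\mathcal D=\big(\mathcal H,\ (T_g)_{g\le N},\ (\mathrm{head}_j)_j,\ (\mathrm{tail}_{\pi(j)})_j\big).$$

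Here $j$ runs over the rows, $\mathcal H$ is formed from the blocks of the column as in Section 3, and $T_g$ is the total of the column's spacings in batch $g$.

Take $\pi$ uniform, and let $\nu$ be its posterior law given $\mathcal D$. The heads and permuted tails are jointly independent of $\pi$, and each $T_g$ has entropy $O(\log n)$. By Lemma 5,

$$\mathbb E\,\mathrm{KL}(\nu\|U)=\mathrm I(\pi;\mathcal D)\le\mathrm I((\omega_j)_j;\mathcal H)+O(N\log n)\le n^{1-\alpha}.$$

Relabel the batches uniformly at random, decompose $\nu$ by Lemma 8(a), and undo the relabelling. Draw one component according to its weight, and let $I$ be its exceptional set. Then $\mathbb E|I|\le Cn^{(1-\alpha)/2}$, so some batch $g'$ has $P(g'\in I)\le Cn^{-\alpha/2}$.

The totals $T_g$ are sufficient for the means, so $\nu$, as a function of $\mathcal D$, does not depend on $\mu$. The rule producing $I$ is also equivariant under permutations of the batches. Hence $P(g\in I)$ equals the probability of $\{g'\in I\}$ after the means of batches $g$ and $g'$ are exchanged.

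By (8), with $q$ replaced by the relevant mean, the likelihood ratio of this exchange has second moment $(1+O(n^{-1/2}))^{2r\ell}=O(1)$. The Cauchy–Schwarz inequality gives

$$P(g\in I)\le Cn^{-\alpha/4}\quad\text{for every }g.\tag{10}$$

*Independent columns.* Let $(\pi_b,\mathcal D_b)$, $b\le B$, be independent copies of $(\pi,\mathcal D)$, with posteriors $\nu_b$. Let $\mathbb P^*$ be the law of $(\mathcal D_b)_{b\le B}$, and let $\mathbb P_c$ be its law given $\pi_1\cdots\pi_B=c$.

Relabelling the tails of column $B$ by $\zeta$ preserves $\mathbb P^*$ and takes $\mathbb P_c$ to $\mathbb P_{c\zeta}$. So $\|\mathbb P_c-\mathbb P^*\|$ does not depend on $c$, and averaging over $c$ gives

$$\|\mathbb P_c-\mathbb P^*\|=\mathbb E\|\nu_1*\dots*\nu_B-U\|.$$

Relabelling tails also shows that the law of each $\nu_b$ is invariant under right translation. We may thus replace $\nu_b$ by $\nu_b\zeta_b$, with independent uniform $\zeta_b$.

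Draw a component of each $\nu_b$ as above, independently over $b$. By (10), the probability that some batch lies in more than $B/2$ of the exceptional sets is at most $CNn^{-\alpha B/8}$. Convexity of total variation and Lemma 8(b) now give, for large $B$,

$$\|\mathbb P_c-\mathbb P^*\|\le CNn^{-\alpha B/8}+C\big(Nr^{2-\eta B/4}\big)^{1/2}=O(n^{-\kappa})\quad\text{for every }c.\tag{11}$$

*The actual columns.* Take spacings with law $P_\mu$. Let $\sigma_0$ be the identity, let $\sigma_1,\dots,\sigma_{B-1}$ be independent and uniform on $\mathcal G$, and put $\sigma_B=c$. From column $b$, record

$$\big(\mathcal H_b,\ (T_{b,g})_g,\ (\mathrm{head}_{b,\sigma_{b-1}(j)})_j,\ (\mathrm{tail}_{b,\sigma_b(j)})_j\big).$$

Blocks in a batch are identically distributed, so given the $\sigma$'s this record has law $P^{\pi_b}$ with $\pi_b=\sigma_{b-1}^{-1}\sigma_b$. The $\pi_b$ are uniform subject to having product $c$. The records therefore have joint law $\mathbb P_c$. They are independent of the remainder, and together with it they determine $T$.

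First let $c$ be the identity. An edge of $\Gamma$ that covers a middle spacing is counted in some $\mathcal H_b$. Every other edge lies in the first head, in a tail followed by the next head, or in the last tail followed by the remainder.

The records show which head follows which tail. The $j$th listed tail of column $b<B$ is followed by the $j$th listed head of column $b+1$. The $j$th listed tail of column $B$ is followed by the first head of row $j+1$, or by the remainder if $j$ is the last row. Hence $(\mathcal L,T)$ is a fixed function $\Phi$ of the records and the remainder.

Now let $c$ send $j$ to $j+1$ cyclically within each batch. Since $r$ is odd, $c\in\mathcal G$. The same rule joins every row that is not first in its batch to its own beginning. It joins each first row to the first row of the next batch, or to the remainder. Thus $\Phi$ now returns $(\mathcal L^\circ,T)$. Applying (11) to these two values of $c$ proves the lemma. ∎

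Lemmas 6 and 9 lead to the second main result.

**Theorem 2.** *Assume A1 and A2 with $2<\kappa<\kappa_k$. Under (1) with $\varepsilon_n=o(n^{-1/4})$, the total variation distance between the laws of $\mathcal L(x)$ under $F_n$ and under $H_0$ tends to zero. Consequently, power minus size tends to zero uniformly over all symmetric tests.*

*Proof.* By (7), $n^{-\kappa}=o(P_\mu(T=Q))$. By Lemmas 6 and 9, it therefore suffices to compare the laws of $\mathcal L^\circ$, given $T=Q$, in the two geometric models.

Split the $r-1$ circles of each batch into two equal halves. Let $V_2$ be the unordered collection of the rows in all the second halves. Let $V_1$ consist of the unordered collection of the rows in all the first halves, together with the path. Then $V_1$ and $V_2$ are independent and determine $\mathcal L^\circ$. Also $T=T_1+T_2$, where $T_i$ is a function of $V_i$.

We first show that each $V_i$ has asymptotically the same law in the two models. The path has $O(\sqrt n)$ spacings. By (8), its chi-square divergence is at most $e^{C\sqrt n\varepsilon_n^2}-1=o(1)$.

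Each half has $N'=N(r-1)/2$ rows. Write the mean spacing in its $j$th row as $q(1+t_j)$, so that $t_j=O(\varepsilon_n)$. Since $\sum\mu_i=Q$ and the remainder has length $O(\sqrt n)$, the average of the $t_j$ is $\bar t=O(\varepsilon_nn^{-1/2})$. By (8), one plus the chi-square divergence of the unordered collection equals

$$\mathbb E_\sigma\prod_j\Big(1-\frac q{q-1}t_jt_{\sigma(j)}\Big)^{-B\ell}\le e^{Cn\varepsilon_n^4}\,\mathbb E_\sigma\exp\Big(\frac{B\ell q}{q-1}\sum_jt_jt_{\sigma(j)}\Big),$$

where $\sigma$ is a uniform permutation of the $N'$ rows.

The sum in the exponent has mean $N'\bar t^{\,2}$, and a transposition changes it by $O(\varepsilon_n^2)$. Reveal $\sigma$ one value at a time, and apply Hoeffding's lemma to the martingale increments. The right side is then at most $\exp(Cn\bar t^{\,2}+Cn\varepsilon_n^4)$, which tends to one.

Thus the laws $P_i$ and $P_i^0$ of $V_i$ in the two models satisfy $\|P_i-P_i^0\|\to0$. On the event $\{T=Q\}$, the measures $P_1\otimes P_2$ and $P_1^0\otimes P_2^0$ differ by at most

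$$\|P_1-P_1^0\|\max_sP_2(T_2=s)+\|P_2-P_2^0\|\max_sP_1^0(T_1=s)=o\Big(\frac1{q\sqrt n}\Big).$$

By (7), the two conditional laws are within $o(1)$. ∎

## 5. The best detection rate of symmetric tests

Let $G_{m,n}(2)$ denote $W_{m,n}(h)$ for Gini's kernel $h(u,v)=(u-v)^2$. For $L_n=L$ twice continuously differentiable and $\varepsilon_n=n^{-1/4}$, Theorem 3 of Singh and Misra (2021) states that

$$\sqrt n\,\big(G_{m,n}(2)-2m\big)\xrightarrow{d}N\Big(2m(m+1)\int_0^1(L')^2,\ \frac{8m(m+1)(2m+1)}3\Big).\tag{12}$$

The null limit is the case $L=0$. Together with Theorems 1 and 2, this determines the rate on both sides of the threshold.

**Theorem 3.** *Assume A1 and A2, and fix a level in $(0,1)$. Consider (1) with a fixed, twice continuously differentiable $L_n=L\not\equiv0$.*

*(a) Let $2<\kappa<2+1/(k-1)$. No symmetric test has asymptotic power above its level when $\varepsilon_n=o(n^{-1/4})$. For each $m\in\mathcal M$, Gini's test computed from the recorded data has limiting power above its level when $\varepsilon_n=n^{-1/4}$.*

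*(b) Let $\kappa>2+1/(k-1)$. The symmetric test based on $K_n(\hat x)$ has the same asymptotic size and power as the Kolmogorov–Smirnov test. Its power tends to one whenever $\sqrt n\,\varepsilon_n\to\infty$. No test has asymptotic power above its level when $\sqrt n\,\varepsilon_n\to0$.*

*Proof.* The first assertion of (a) is Theorem 2. Rounding changes each $nD^{(m)}_{j,n}$ by at most $n/Q$, and the average of these quantities is bounded. So it changes $G_{m,n}(2)$ by $O(n/Q)=o(n^{-1})$, and (12) remains valid for the recorded data.

The first two assertions of (b) follow from Theorem 1. The last holds because the Kullback–Leibler divergence for the full sample is $O(n\varepsilon_n^2)$. ∎

**Remark.** Theorem 2 also shows that $\kappa_k$ is the critical exponent for recovery. If the conclusion of Theorem 1 held for some estimator with $2<\kappa<\kappa_k$, it would give a consistent symmetric test at $\varepsilon_n=n^{-1/3}$.

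## 6. Conclusion

For $k\ge2$ fixed orders and a mesh $n^{-\kappa+o(1)}$ with $\kappa>2$, we have found the best detection rate of tests built from U-statistics of overlapping spacings, except at the single value $\kappa=2+1/(k-1)$. Below that value, no way of combining the statistics improves on the rate $n^{-1/4}$ of Gini's test. Above it, they can be combined into a test with the parametric rate $n^{-1/2}$. This does not conflict with the optimality theorem of Singh and Misra, which compares tests that reject for large values of one U-statistic.

The test attaining the faster rate is defined by an exhaustive search, and we do not propose it for practical use. We have not determined the behaviour at the threshold, or the best limiting power at distance $n^{-1/4}$ below it.
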